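\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}

\title{Matching Vectors Compress Degree-Two Permutation Reversing Matrices in Private Federated Learning with Top $r$ Sparsification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\vspace*{-1.5cm}

\begin{abstract}
In private federated learning (FL) with top $r$ sparsification, the positions of the sparse updates can be hidden by a secret permutation of the $P$ subpackets of the model, which $N$ non-colluding databases undo with noisy permutation reversing matrices. Vithana and Ulukus gave four such schemes. Two use matrices of degree one, and two use matrices of degree two at a higher communication cost. For fixed $N$, all four store order $P^2$ symbols at zero leakage, and at least order $P^{4/3}$ symbols at any leakage. In this work, we determine how far this tradeoff between storage and single-round leakage can be improved when the reading and writing protocols are kept. At degree two, over suitable finite fields, we achieve zero leakage with $P^{1+o(1)}$ storage for fixed $N$, at exactly the same communication costs. The construction is a matching vector point function whose outputs are quadratic Shamir shares for many databases. At degree one, we prove that for fixed $r\le1/2$ and uniformly distributed positions, leakage $\epsilon\le Pr/8$ requires $\Omega(P^2/((1+\epsilon)\log^2P))$ bits of storage. This holds for every distribution of the permutation, every distribution of the noise, and every encoding of the matrices. Finally, we show that a single column of a degree-two matrix can be privately compressed to $P^{o(1)}$ bits, for some choice of the field and of $N$ distinct evaluation points, if and only if $N=P^{o(1)}$.
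\end{abstract}

\section{Introduction}

Federated learning (FL) \cite{FL} trains a model from updates that users compute on their own data. These updates are expensive to communicate, and they can expose the data behind them \cite{DeepLeakage}. Top $r$ sparsification addresses the first problem by keeping only a fraction $r$ of each update. The positions that survive depend on the user's data, so they must be protected along with the values.

Private read-update-write (PRUW) gives information theoretic protection by distributing the model over $N$ non-colluding databases \cite{JJ,PRUW}. Vithana and Ulukus \cite{PRUW,VU} hide the positions with a permutation of the $P$ subpackets of the model, known only to the users. Each database holds a noisy version of the permutation matrix, with which it moves the updates to their real positions without seeing them. This matrix has at least $P^2$ entries, and is far larger than the model. The four schemes of \cite{VU}, called cases 1--4, reduce it by permuting within $B$ segments, which reveals how the updates are spread over the segments. In cases 1 and 2, the noisy matrix is a secret sharing of degree one. Cases 3 and 4 also permute the segments, and multiply two noisy matrices. This gives a sharing of degree two, and raises the communication cost.

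The reading and writing protocols of \cite{VU} use nothing about the noisy matrices except that they are sharings of the right degree. We therefore ask how small such a sharing can be made by \emph{any} method. The answer is different in the two degrees. At degree two, over suitable fields and for fixed $N$, a uniformly random permutation can be shared with $P^{1+o(1)}$ symbols per database. Thus, at the communication costs of cases 3 and 4, a round leaks nothing and the storage is almost linear. At degree one, segmentation is optimal up to logarithmic factors for fixed $r$, $N$ and field, even if the noise may be nonlinear, compressible or itself leaky.

A compressed sharing of one column of a permutation matrix is a form of distributed point function (DPF) \cite{GI}. Multiplying two sharings of length $\sqrt P$, an idea from early private information retrieval (PIR) \cite{CGKS}, gives degree two and total storage $O(P^{3/2})$. Subpolynomial keys come from matching vectors \cite{BBR,Grolmusz}, which were used for PIR in \cite{Efremenko,BIKO,DG,ABL} and for DPFs in \cite{BGIK,LKZ,DZ}. Ball, Podolskii and Prior \cite{BPP} recently obtained a perfectly private three-server DPF with keys of $2^{O((\log\log P)^2)}$ bits by a different method. These DPFs output \emph{additive} shares. Three additive shares can be viewed as three values of a quadratic polynomial, but the protocols of \cite{VU} need the outputs at six or more points to lie on one quadratic. The download rate of matching vector PIR can be raised by adding servers \cite{FIKW}, whereas here the number of databases and the degree are both prescribed. To our knowledge, $O(P^{3/2})$ is the best storage that known constructions give under these constraints.

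In this work, we construct a perfectly private DPF whose outputs lie on one quadratic at all $2^a$-th roots of unity, for any $a$. Its ingredients are known: the polynomials of \cite{BBR}, the multiplicative shares of \cite{Efremenko}, their combination with a linear part as in \cite{DG,BGIK}, and the rescaling of that part as in \cite{LKZ,DZ}. The additional step is to share both parts with the same evaluation point, and then to place the points so that they fit the PRUW protocols. We complement the construction with two converses. The first is the degree-one bound, an entropic relative of the lower bound for linear two-query codes \cite{GKST}. The second shows that the length of a column key must grow with the number of evaluation points.

\section{Problem Formulation}\label{problem}

We use the setting of \cite{VU}. A model $W$ of $L=P\ell$ parameters from $\F_q$ is divided into $P$ subpackets, and $W_{s,i}$ denotes parameter $i$ of subpacket $s$. We write $[P]=\{1,\dots,P\}$ and measure information in nats. A coordinator draws a permutation $\pi$ of $[P]$, gives it to the users, initializes the $N$ databases, and leaves. The permuted index $j$ stands for the real index $\pi(j)$. The permutation reversing matrix $\Pi$ is defined by $\Pi e_j=e_{\pi(j)}$, where $e_j$ is the $j$th unit vector.

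In one round, a user reads the subpackets in a given public set of $Pr'$ permuted indices. It then adds updates $\Delta_s\in\F_q^\ell$ to the subpackets $s$ in a set $X$ of size $k=Pr$. To do so, it sends each database the set $Y=\pi^{-1}(X)$ in increasing order, with one symbol for each element of $Y$. The databases keep the model in its real order. As in the leakage calculation of \cite{VU}, we take $(W,X,\Delta)$ to be independent of the coordinator's randomness.

\emph{Schemes of degree $d$:} Database $n$ has a public evaluation point $\alpha_n$, and these points are distinct. Besides its share of the model, it stores helper data $K_n$. There are two storage structures.
\begin{itemize}
\item \emph{Coded storage,} with $N=(2d+1)\ell+1$ and all $\alpha_n\ne0$. There is a random $P\times P$ matrix polynomial $R(x)$ such that
\begin{align}\label{coded}
\deg R\le d\ell,\qquad R(x)\equiv\Pi \pmod{x^\ell},
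\end{align}
and $R(\alpha_n)$ is a function of $K_n$.
\item \emph{Uncoded storage,} with $N=2\ell+2d$ and further distinct points $f_1,\dots,f_\ell$, different from the $\alpha_n$. There are random matrix polynomials $R_1(x),\dots,R_\ell(x)$ such that
\begin{align}\label{uncoded}
\deg R_i\le d,\qquad R_i(f_i)=\Pi,\qquad i\in[\ell],
\end{align}
and each $R_i(\alpha_n)$ is a function of $K_n$.
\end{itemize}
The joint distribution of $(\pi,K_1,\dots,K_N)$ is otherwise arbitrary. The reading and writing phases are those of \cite{VU}, and are restated in Section~\ref{general}. Up to public scalings, cases 2 and 4 of \cite{VU} are coded schemes of degrees one and two. Cases 1 and 3 are uncoded schemes of degrees one and two. Their matrices have size $P\ell\times P\ell$, but are used only through the sum of the $\ell$ columns in each block, and these sums give \eqref{uncoded}.

\emph{Information leakage:} Let $V_n$ be everything that database $n$ stores or receives in the round, including $K_n$. The leakage on the positions is $\max_n I(X;V_n)$. We call a scheme \emph{perfectly private} if
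\begin{align}\label{perfect}
I(W,X,\Delta;V_n)=0,\qquad n\in[N],
\end{align}
for every distribution of $(W,X,\Delta)$. This implies the privacy and security conditions of \cite{VU} with zero leakage.

\emph{Reading and writing costs:} Counting the symbols and indices that are communicated, and dividing by $L$, gives
\begin{align}\label{costs}
C_R=\frac{r'(N+\log_qP)}{\ell},\qquad C_W=\frac{rN(1+\log_qP)}{\ell}.
\end{align}

\emph{Storage:} The storage of a database consists of its share of the model and $K_n$. Any encoding of $K_n$ needs at least $H(K_n)/\ln q$ symbols.

\section{Main Results}\label{main}

\begin{theorem}\label{ach}
For $P\ge4$ and $a\ge1$, there is an explicit integer
\begin{align}\label{msize}
m(P,a)=\exp\Big(O\big(\sqrt{a\log P\,\log\log P}\big)\Big),
\end{align}
with an absolute implied constant, such that the following perfectly private schemes of degree two exist.
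\begin{enumerate}
\item Let $N=5\ell+1$ and $q\equiv1\pmod{8\ell}$. There is a coded scheme in which each database stores $P(1+2m(P,3))$ symbols.
\item Let $N=2\ell+4$, and suppose that either
\begin{enumerate}
\item[(a)] $q=c\,2^a+1$ for an integer $c$, and $q\ge\ell+Nc^\ell$, or
\item[(b)] $q=p^2$, where $p=2^a-1$ is a prime with $p\ge N$.
\end{enumerate}
There is an uncoded scheme in which each database stores $L(1+2m(P,a))$ symbols.
\end{enumerate}
Their reading and writing costs equal those of cases 4 and 3 of \cite{VU}, respectively.
\end{theorem}

\begin{theorem}\label{conv}
Consider any coded or uncoded scheme of degree one, over any finite field, with $8\le k\le P/2$. Suppose that its leakage is at most $\epsilon\le k/8$ when $X$ is a uniformly random $k$-subset of $[P]$. Then
\begin{align}
\max_nH(K_n)\ge\frac{r^5P^2}{2^{19}(1+\epsilon)\ln^2P}.
\end{align}
\end{theorem}

The schemes of Theorem~\ref{ach} compress each column of the noisy matrix separately. The next theorem limits every perfectly private way of compressing a column.

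\begin{theorem}\label{many}
Let $y_1,\dots,y_N\in\F_q$ be distinct, with $N\ge2$. For each $s\in[P]$, let $\Gamma_s(y)\in\F_q[y]^P$ be a random vector polynomial of degree at most two with $\Gamma_s(0)=e_s$. Suppose that, for each $n$, the distribution of $\Gamma_s(y_n)$ does not depend on $s$ and is supported on at most $2^\kappa$ vectors. Then
\begin{align}
\kappa\ge\min\big\{\sqrt P,\ (N/2)^{1/6}\big\}-\log_2N-2.
\end{align}
\end{theorem}

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
scheme & degree & $\ell$ in \eqref{costs} & order of storage & leakage\\
\hline
case 1 of \cite{VU} & 1 & $(N-2)/2$ & $P^2/B$ & $H(\hat X)$\\
case 2 of \cite{VU} & 1 & $(N-1)/3$ & $P^2/B$ & $H(\hat X)$\\
case 3 of \cite{VU} & 2 & $(N-4)/2$ & $P^2/B+B^2$ & $H(\tilde X)$\\
case 4 of \cite{VU} & 2 & $(N-1)/5$ & $P^2/B+B^2$ & $H(\tilde X)$\\
\hline
Theorem~\ref{ach}, uncoded & 2 & $(N-4)/2$ & $P^{1+o(1)}$ & $0$\\
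Theorem~\ref{ach}, coded & 2 & $(N-1)/5$ & $P^{1+o(1)}$ & $0$\\
\hline
\end{tabular}
\caption{Comparison for fixed $N$ and $q$. Here $\hat X$ is the vector of the numbers of updates in the $B$ segments, and $\tilde X$ is the multiset of these numbers.}
\label{tab}
\end{table}

\begin{remark}
Table~\ref{tab} compares the schemes. Cases 3 and 4 store $\Omega(P^{4/3})$ symbols for every $B$, so Theorem~\ref{ach} improves their smallest storage while attaining their smallest leakage. The exponent $1$ is optimal because the model itself must be stored. Cases 1 and 2 leak at most $(B-1)\ln(k+1)$. For fixed $r$, $N$ and $q$, Theorem~\ref{conv} therefore shows that segmentation is within a factor $O(\log^3P)$ of the best degree-one storage for each leakage budget $\epsilon\le k/8$.
\end{remark}

\begin{remark}
Part 1 of Theorem~\ref{ach} applies to infinitely many prime fields for every $\ell$, by Dirichlet's theorem. In part 2, where $N$ is even, the prime $q=3\cdot2^{30}+1$ covers $N\le36$, the prime $q=65537$ covers $N\le40000$, and $p=2^{31}-1$ covers $N\le2\cdot10^9$. We do not prove that a field as in part 2 exists for every $N$.
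\end{remark}

\begin{remark}\label{threshold}
In the setting of Theorem~\ref{many}, $\kappa=P^{o(1)}$ is possible, for some field and some points, if and only if $N=P^{o(1)}$. Necessity follows from the theorem, after discarding points if $N>2P^3$. Sufficiency is shown after Lemma~\ref{dpf}. For $N\ge2P^3$, a column needs $\sqrt P-O(\log P)$ bits. Writing $e_s$ as a tensor product of two unit vectors and sharing each with degree one uses $2\lceil\sqrt P\rceil$ symbols, so this bound is tight up to a factor $O(\log q)$.
\end{remark}

\begin{remark}
The leakage considered here, as in \cite{VU}, is that of one round. Reusing $\pi$ reveals the overlaps between different users' sets, in our schemes as in theirs. The gain in Theorem~\ref{ach} is asymptotic and concerns storage, not computation. At present model sizes, the tensor product sharing is smaller. Theorem~\ref{conv} concerns the schemes defined in Section~\ref{problem}. For example, databases that are allowed to keep the model in permuted order need no reversing matrix at all.
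\end{remark}

\section{Proposed Schemes}\label{schemes}

\subsection{Quadratic Shares of a Unit Vector}

Let $q$ be odd, and let $\mathcal H$ be a subgroup of $\F_q^*$ of order $2^a$. Choose integers $\sigma\ge2$ and $h$ with $\sigma^h\ge P$, and identify the indices in $[P]$ with distinct strings in $[\sigma]^h$. Let $t(s,s')$ be their Hamming distance. Set
\begin{align}\label{mdef}
D=\min\big\{h,\lfloor2\sqrt{ah}\rfloor\big\},\qquad m=\binom hD\sigma^D.
\end{align}
With $\sigma=\lceil\log_2P\rceil$ and $h=\lceil\log_\sigma P\rceil$, we have $m\le(h\sigma)^{2\sqrt{ah}}$. This choice defines $m(P,a)$ and gives \eqref{msize}.

We first construct the matching vectors. The proof adapts \cite{BBR}, with the modulus amplification technique of \cite{BT}.

\begin{lemma}\label{mv}
There are an integer $Q\ge1$ and vectors $E(s)\in\{0,1\}^m$, $c(s)\in\Z^m$ and $g(s)\in\F_q^m$, $s\in[P]$, such that, with $t=t(s,s')$,
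\begin{align}
\langle c(s'),E(s)\rangle&\equiv\begin{cases}0,&Q\mid t,\\1,&Q\nmid t,\end{cases}\pmod{2^a},\label{c}\\
\langle g(s'),E(s)\rangle&=\begin{cases}1,&t=0,\\0,&t>0\text{ and }Q\mid t,\end{cases}\qquad\text{in }\F_q.\label{g}
\end{align}
\end{lemma}

\begin{proof}
The coordinates of $E(s)$ are indexed by a set of $D$ positions and a pattern on these positions. A coordinate is $1$ if $s$ has that pattern, and $0$ otherwise. Every integer-valued function of at most $D$ letters of $s$ is an integer combination of these coordinates.

For fixed $s'$, the number $\binom{t(s,s')}{j}$ counts the sets of $j$ positions at all of which $s$ and $s'$ differ. It is zero for $j>h$. Hence, for every $j\le2\sqrt{ah}$, it is an integer combination of the coordinates of $E(s)$. By Newton's formula, a rational polynomial $\phi(t)$ is a combination of the $\binom tj$, $j\le\deg\phi$, whose coefficients are integer combinations of $\phi(0),\phi(1),\dots$. Consequently, if $\deg\phi\le2\sqrt{ah}$ and $\phi$ maps the non-negative integers into $\Z$ (respectively $\Z[1/2]$), then $\phi(t(s,s'))$ is the inner product of $E(s)$ with a vector over $\Z$ (respectively $\Z[1/2]$) that depends only on $s'$.

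Let $Q$ be the smallest of $1,2,4,\dots$ with $Q\ge\frac12\sqrt{h/a}$. Either $Q=1$ or $Q<\sqrt{h/a}$, so
\begin{align}\label{degs}
h/Q\le2\sqrt{ah},\qquad(2a-1)(Q-1)\le2\sqrt{ah}.
\end{align}
By Lucas' theorem, $\psi(t)=\binom{t+Q-1}{Q-1}$ is odd if and only if $Q\mid t$. Define
\begin{align}
\tau(t)=\sum_{j=0}^{a-1}\binom{2a-1}{j}\psi(t)^j\big(1-\psi(t)\big)^{2a-1-j}.
\end{align}
If $\psi(t)$ is odd, every term is divisible by $2^a$. If $\psi(t)$ is even, the terms with $a\le j\le2a-1$ of the binomial expansion of $(\psi+(1-\psi))^{2a-1}=1$ are divisible by $2^a$, and so $\tau(t)\equiv1\pmod{2^a}$. The polynomial $\tau$ is integer-valued and has degree at most $(2a-1)(Q-1)$. By \eqref{degs}, it gives \eqref{c}.

Next, let $C=\lfloor h/Q\rfloor$ and
\begin{align}
b(t)=\frac{1}{C!\,Q^C}\prod_{j=1}^C(jQ-t).
\end{align}
Then $b(0)=1$, and $b$ vanishes at the positive multiples of $Q$ up to $h$. Let $C_0$ be the odd part of $C!$. For an integer $t$, choose an integer $t'$ with $Qt'\equiv t\pmod{C_0}$. Modulo $C_0$, the product equals $Q^C\prod_j(j-t')$, which is zero because a product of $C$ consecutive integers is divisible by $C!$. Hence $b(t)\in\Z[1/2]$. By \eqref{degs}, $b$ is represented by vectors over $\Z[1/2]$. Since $q$ is odd, these vectors can be reduced to $\F_q$, which gives \eqref{g}.
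\end{proof}

\begin{lemma}\label{dpf}
There is a public map $\mathrm{Ev}:\mathcal H^m\times\F_q^m\to\F_q^P$ with the following property. For every $s\in[P]$, one can generate random keys $(K(y))_{y\in\mathcal H}$ and a vector polynomial $\Gamma(y)$ of degree at most two such that
\begin{align}
\Gamma(0)=e_s,\qquad\mathrm{Ev}(K(y))=\Gamma(y)\quad\text{for all }y\in\mathcal H,
\end{align}
and each single key $K(y)$ is uniform on $\mathcal H^m\times\F_q^m$.
\end{lemma}

\begin{proof}
For $w\in\mathcal H^m$ and $c\in\Z^m$, write $w^c=\prod_lw_l^{c_l}$. Draw $w\in\mathcal H^m$ and $z\in\F_q^m$ uniformly and independently. Put $\lambda_{s'}=w^{c(s')}$ and $\rho_{s'}=\langle g(s'),z\rangle$ for $s'\in[P]$. The key is $K(y)=(u,v)$, where
\begin{align}
u_l=w_l\,y^{E_l(s)},\quad l\in[m],\qquad v=\lambda_s^{-1}E(s)+yz.
\end{align}
The vector $u$ is uniform. Given $w$, the vector $v$ is uniform because $y\ne0$. Thus the key is uniform.

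Define coordinate $s'$ of $\mathrm{Ev}(u,v)$ to be
\begin{align}
u^{c(s')}\langle g(s'),v\rangle=\lambda_{s'}\,y^{\langle c(s'),E(s)\rangle}\Big(\lambda_s^{-1}\langle g(s'),E(s)\rangle+\rho_{s'}y\Big).
\end{align}
Since $y^{2^a}=1$ on $\mathcal H$, Lemma~\ref{mv} shows that this equals
\begin{align}\label{three}
\begin{cases}
1+\lambda_s\rho_s\,y,&s'=s,\\
\lambda_{s'}\rho_{s'}\,y,&s'\ne s,\ Q\mid t(s,s'),\\
\lambda_{s'}\lambda_s^{-1}\langle g(s'),E(s)\rangle\,y+\lambda_{s'}\rho_{s'}\,y^2,&Q\nmid t(s,s').
\end{cases}
\end{align}
Take \eqref{three} as coordinate $s'$ of $\Gamma(y)$. Its coefficients do not depend on $y$, and its constant term is $1$ for $s'=s$ and $0$ otherwise.
\end{proof}

The vectors $c(s')$ and $g(s')$ are given by explicit formulas, so a database can compute any entry of $\mathrm{Ev}$ when it is needed. It stores only the $2m$ symbols of the key.

For the sufficiency claim in Remark~\ref{threshold}, let $N=P^{o(1)}$, $a=\lceil\log_2N\rceil$, $\sigma=2$ and $h=\lceil\log_2P\rceil$. Then $D=o(h)$ and $m\le(2eh/D)^D=P^{o(1)}$. By Linnik's theorem, there is a prime $q\equiv1\pmod{2^a}$ with $\log q=O(a)$. Lemma~\ref{dpf} gives keys of $P^{o(1)}$ bits at any $N$ points of $\mathcal H$.

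\subsection{General Schemes}\label{general}

We restate the reading and writing phases of \cite{VU} in polynomial form, for any degree $d$. The helper data is then specified for $d=2$. In both of our schemes, $\pi$ is uniform over all permutations of $[P]$.

\textbf{Coded storage:} Let $W_s(x)=\sum_{i=1}^\ell W_{s,i}x^{i-1}$, and define $\Delta_s(x)$ in the same way.

\emph{Initialization:} The coordinator draws $F(x)\in\F_q[x]^P$ uniformly among the vector polynomials of degree at most $(d+1)\ell$ whose coordinate $s$ is congruent to $W_s(x)$ modulo $x^\ell$, for all $s$. Database $n$ stores $F(\alpha_n)$.

For part 1 of Theorem~\ref{ach}, let $\mathcal H$ be the group of eighth roots of unity, so that $a=3$. Choose the $\alpha_n$ among the $8\ell$-th roots of unity. There are $8\ell\ge5\ell+1$ of these in $\F_q$, and $\alpha_n^\ell\in\mathcal H$. For each $j\in[P]$, apply Lemma~\ref{dpf} independently with $s=\pi(j)$, and give database $n$ the key for $y=\alpha_n^\ell$. Let $G(y)$ be the matrix whose columns are the resulting polynomials. It has degree at most two, and $G(0)=\Pi$. Therefore
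\begin{align}
R(x)=G(x^\ell)
\end{align}
satisfies \eqref{coded} with $d=2$, and database $n$ can compute $R(\alpha_n)$. It stores $P+2mP$ symbols. For example, with $\ell=2$, $N=11$ and $q=17$, any eleven non-zero elements can serve as the $\alpha_n$, since all their squares are eighth roots of unity.

\emph{Reading phase:} For a permuted index $j$, database $n$ sends $F(\alpha_n)^TR(\alpha_n)e_j$. The answers are values of a polynomial of degree at most $(2d+1)\ell=N-1$. The user interpolates it and reduces it modulo $x^\ell$ to obtain $W_{\pi(j)}(x)$.

\emph{Writing phase:} For $j\in Y$, the user forms $U_j(x)=\Delta_{\pi(j)}(x)+Z_jx^\ell$ with independent uniform $Z_j$, and sends $U_j(\alpha_n)$ to database $n$. Put $U_j=0$ for $j\notin Y$. The database adds $R(\alpha_n)U(\alpha_n)$ to its share. The vector $R(x)U(x)$ has degree at most $(d+1)\ell$. Modulo $x^\ell$, its coordinate $s$ is $\Delta_s(x)$ for $s\in X$ and zero otherwise. Hence the storage keeps its form and encodes the updated model.

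\textbf{Uncoded storage:} Let $W^{(i)}=(W_{s,i})_{s\in[P]}$.

\emph{Initialization:} For each $i\in[\ell]$, the coordinator independently draws $F_i(x)\in\F_q[x]^P$, uniformly subject to $\deg F_i\le\ell+d$ and $F_i(f_i)=W^{(i)}$. Database $n$ stores $F_1(\alpha_n),\dots,F_\ell(\alpha_n)$.

For part 2 of Theorem~\ref{ach}, we need $\ell$ changes of variable $y_i(x)$, each linear or fractional linear, such that
\begin{align}\label{mobius}
y_i(f_i)=0,\qquad y_i(\alpha_n)\in\mathcal H,\qquad i\in[\ell],\ n\in[N],
\end{align}
where $\mathcal H$ has order $2^a$.

Under condition (a), choose any distinct $f_i$. Each of the other $q-\ell$ elements $\alpha$ determines the tuple of cosets $((\alpha-f_i)\mathcal H)_{i\in[\ell]}$. There are $c^\ell$ tuples, so some $N$ elements $\alpha_1,\dots,\alpha_N$ have the same tuple. Take
\begin{align}
y_i(x)=\frac{x-f_i}{\alpha_1-f_i},\qquad\delta_i(x)=1.
\end{align}
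Under condition (b), choose distinct $\alpha_n\in\F_p$ and distinct $f_i\in\F_q\setminus\F_p$, and take
\begin{align}
y_i(x)=\frac{x-f_i}{x-f_i^p},\qquad\delta_i(x)=\frac{x-f_i^p}{f_i-f_i^p}.
\end{align}
Here $f_i^p\ne f_i$, and $y_i(\alpha_n)=(\alpha_n-f_i)^{1-p}$. The $(p+1)$st power of this element is $1$, and $p+1=2^a$, so \eqref{mobius} holds.

For each $i$ and $j$, apply Lemma~\ref{dpf} independently with $s=\pi(j)$, and give database $n$ the key for $y=y_i(\alpha_n)$. Let $G_i(y)$ be the matrix formed by the $P$ polynomials that belong to $i$. Under either condition,
\begin{align}
R_i(x)=\delta_i(x)^2\,G_i(y_i(x))
\end{align}
is a polynomial of degree at most two, and $R_i(f_i)=G_i(0)=\Pi$. Thus \eqref{uncoded} holds with $d=2$, and database $n$ can compute $R_i(\alpha_n)$. It stores $L+2mL$ symbols.

\emph{Reading phase:} For a permuted index $j$, database $n$ sends the value at $\alpha_n$ of
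\begin{align}
\sum_{i=1}^\ell\Big(\prod_{i'\ne i}\frac{x-f_{i'}}{f_i-f_{i'}}\Big)F_i(x)^TR_i(x)e_j.
\end{align}
This polynomial has degree at most $2\ell+2d-1=N-1$, and its value at $f_i$ is $W_{\pi(j),i}$. The user recovers the subpacket by interpolation.

\emph{Writing phase:} For each $j\in Y$, the user independently draws $U_j(x)$, uniformly subject to $\deg U_j\le\ell$ and $U_j(f_i)=\Delta_{\pi(j),i}$ for all $i$. It sends $U_j(\alpha_n)$ to database $n$. With $U_j=0$ for $j\notin Y$, the database adds $R_i(\alpha_n)U(\alpha_n)$ to $F_i(\alpha_n)$ for each $i$. The vector $R_i(x)U(x)$ has degree at most $\ell+d$, and its value at $f_i$ is $\Pi U(f_i)$, the required increment of $W^{(i)}$.

In both structures, each database sends or receives one symbol per selected subpacket. One database announces the reading indices, and all databases receive the writing indices. This gives the costs in \eqref{costs}.

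\subsection{Information Leakage}

Fix a database $n$ in either scheme, and condition on $(W,X,\Delta,\pi)$. The database holds one key from each independent application of Lemma~\ref{dpf}, so $K_n$ is uniform on a fixed set. Its initial share of the model and the $k$ symbols that it receives are also uniform, because $\alpha_n\ne0$ in the coded scheme and $\alpha_n\notin\{f_1,\dots,f_\ell\}$ in the uncoded scheme. These three objects use independent randomness. Hence they are jointly independent of $(W,X,\Delta,\pi)$.

The only other item received is $Y=\pi^{-1}(X)$. Since $\pi$ is uniform, $Y$ is a uniform $k$-subset for every value of $(W,X,\Delta)$. The answers and the updated storage are functions of these four objects. This proves \eqref{perfect} and completes the proof of Theorem~\ref{ach}.

\section{Converse Proofs}

\subsection{Schemes of Degree One}

In a scheme of degree one, database $n$ can compute $\Pi+\beta_nZ$ for a common random matrix $Z$. Here $\beta_n=\alpha_n^\ell$ for coded storage and $\beta_n=\alpha_n-f_1$ for uncoded storage. Since $N>\ell$, the $\beta_n$ are not all equal. Say $\beta_1\ne\beta_2$, and put
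\begin{align}
A=\frac{\beta_2(\Pi+\beta_1Z)}{\beta_2-\beta_1},\qquad A'=\frac{\beta_1(\Pi+\beta_2Z)}{\beta_2-\beta_1}.
\end{align}
Then $A$ is a function of $K_1$, $A'$ is a function of $K_2$, and $A-A'=\Pi$.

We will show that a database with small storage can compute a short list of matrix positions that contains many of the ones of $\Pi$. Small leakage rules this out. Order the $P^2$ positions. For a position $c$, let $p_c$ be the conditional distribution of $A_c$ given $A_{<c}$, and let $p'_c$ be that of $A'_c$ given $A'_{<c}$. For $0<\theta\le1/16$, define
\begin{align}
\mathcal L=\{c:p_c(A_c)<1-\theta\},\qquad\mathcal L'=\{c:p'_c(A'_c)<1-\theta\}.
\end{align}
The list $\mathcal L$ is a function of $A$, and $\mathcal L'$ is a function of $A'$. By the chain rule,
\begin{align}\label{short}
H(A)=\E\sum_c\ln\frac1{p_c(A_c)}\ge\theta\,\E|\mathcal L|,
\end{align}
and likewise for $A'$.

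\begin{lemma}\label{list}
Let $T$ be the number of ones of $\Pi$ in $\mathcal L\cup\mathcal L'$. Then
\begin{align}
\tfrac12\big(H(A|A')+H(A'|A)\big)\le4\sqrt\theta\,P+2\ln P\cdot\E T+1.
\end{align}
\end{lemma}

\begin{proof}
Fix $c$ and the values of $A_{<c}$ and $A'_{<c}$. To each pair $(u,v)$ with $u-v\in\{0,1\}$, assign the weight $\gamma_c(u,v)\sqrt{p_c(u)p'_c(v)}$, where
\begin{align}
\gamma_c(u,v)=\begin{cases}
1,&u=v,\\
1-2\sqrt\theta,&u\ne v,\ p_c(u)\ge1-\theta,\ p'_c(v)\ge1-\theta,\\
P^{-2},&\text{otherwise}.
\end{cases}
\end{align}
By the Cauchy--Schwarz inequality, the pairs of the first kind have total weight at most $1$, and those of the third kind have total weight at most $P^{-2}$. There is at most one pair $(u^*,v^*)$ of the second kind. If it exists, then the pairs of the first kind have total weight
\begin{align}
\sum_u\sqrt{p_c(u)p'_c(u)}\le\sqrt{p'_c(u^*)}+\sqrt{1-p_c(u^*)}\le2\sqrt\theta.
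\end{align}
In all cases, the weights sum to at most $1+P^{-2}$. Gibbs' inequality, averaged over $(A_{<c},A'_{<c})$, gives
\begin{align}
H(A_c,A'_c|A_{<c},A'_{<c})\le\tfrac12H(A_c|A_{<c})+\tfrac12H(A'_c|A'_{<c})+\E\ln\frac1{\gamma_c(A_c,A'_c)}+P^{-2}.
\end{align}
Now sum over $c$. At most $P$ positions are of the second kind, and each contributes $-\ln(1-2\sqrt\theta)\le4\sqrt\theta$. Exactly $T$ positions are of the third kind, and each contributes $2\ln P$. Finally, $H(A,A')-\frac12H(A)-\frac12H(A')$ is the left-hand side of the lemma.
\end{proof}

From now on, $X$ is uniform. Then $Y$ is uniform and independent of $(\pi,K_1,K_2)$. Since $X$ is independent of $K_1$ and $K_2$, the leakage assumption implies
\begin{align}\label{leak}
I(X;Y|A)\le\epsilon,\qquad I(X;Y|A')\le\epsilon.
\end{align}

\begin{lemma}\label{spread}
Regard $\Pi$ as a real matrix, and let $M=\E[\Pi|A]$. Then $\E\|M\|_F^2\le1+2\epsilon/r$, where $\|\cdot\|_F$ is the Frobenius norm. The same holds with $A'$ in place of $A$.
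\end{lemma}

\begin{proof}
Let $\mathcal U$ be the uniform distribution on $k$-subsets, and let $\one_Y$ be the indicator vector of $Y$. Under $\mathcal U$, its coordinates are negatively associated \cite{JP}. In particular, $\E e^{\langle\xi,\one_Y\rangle}\le\prod_j\E e^{\xi_j\one_Y(j)}$ when all $\xi_j$ have the same sign. For such $\xi$, Hoeffding's lemma gives $\E e^{\langle\xi,\one_Y-r\one\rangle}\le e^{\|\xi\|^2/8}$. Splitting a general $\xi$ into its positive and negative parts and applying the Cauchy--Schwarz inequality gives the bound $e^{\|\xi\|^2/4}$. The variational formula for relative entropy then shows that every distribution $\mu$ on $k$-subsets satisfies
\begin{align}\label{transport}
D_{\mathrm{KL}}(\mu\|\mathcal U)\ge\sup_\xi\Big(\langle\xi,\E_\mu\one_Y-r\one\rangle-\tfrac14\|\xi\|^2\Big)=\|\E_\mu\one_Y-r\one\|^2.
\end{align}
We have $\E[\one_Y|X,A]=M^T\one_X$, and $M$ is doubly stochastic. The covariance matrix of $\one_X$ is $r(1-r)\frac P{P-1}(I-\frac1P\one\one^T)$. Applying \eqref{transport} to the distribution of $Y$ given $(X,A)$ yields
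\begin{align}
I(X;Y|A)\ge\E\|M^T(\one_X-r\one)\|^2=r(1-r)\frac P{P-1}\big(\E\|M\|_F^2-1\big).
\end{align}
The lemma follows from \eqref{leak} and $r\le1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{conv}]
The set $Y$ is a function of $(X,\Pi)$, so \eqref{leak} gives
\begin{align}
H(A'|A)=H(\Pi|A)\ge H(Y|X,A)\ge\ln\binom Pk-\epsilon\ge k\ln2-\frac k8\ge\frac k2.
\end{align}
The same bound holds for $H(A|A')$. Take $\theta=(r/32)^2$, so that $4\sqrt\theta P=k/8$. Since $k\ge8$, Lemma~\ref{list} gives $\E T\ge k/(8\ln P)$. One of the two lists, say $\mathcal L$, therefore contains at least $k/(16\ln P)$ ones of $\Pi$ in expectation. As $\mathcal L$ is a function of $A$,
\begin{align}
\frac{k}{16\ln P}\le\E\sum_{c\in\mathcal L}M_c\le\sqrt{\E|\mathcal L|\cdot\E\|M\|_F^2}\le\sqrt{\frac{H(A)}\theta\Big(1+\frac{2\epsilon}r\Big)},
\end{align}
by \eqref{short} and Lemma~\ref{spread}. Rearranging,
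\begin{align}
H(K_1)\ge H(A)\ge\frac{r^5P^2}{2^{18}(r+2\epsilon)\ln^2P},
\end{align}
which implies the theorem.
\end{proof}

\subsection{Degree Two With Many Evaluation Points}

We view each $\Gamma_s$ as a curve. If the keys are short, these curves satisfy many equations of low degree. We find a point that lies on one curve for each of many indices $s$, and at which the equations have independent gradients. Quadratic curves through such a point cannot span many dimensions. The use of repeated differentiation follows the proofs of the joints theorem \cite{KSS,Quilodran}.

\begin{proof}[Proof of Theorem~\ref{many}]
Let $\nu=\lceil\kappa+\log_2N\rceil+1\ge2$. It suffices to derive a contradiction from $\nu^2<P$ and $2\nu^6<N$. Keep only the indices $s\le\nu^2$ and the first $\nu^2$ coordinates. Let $\mu_n$ be the distribution of $\Gamma_s(y_n)$ after this projection, and let $\mathcal K$ be the union of the supports of the $\mu_n$. Then $|\mathcal K|\le N2^\kappa<\binom{2\nu}\nu$. By counting coefficients, for every set $J$ of $\nu$ coordinates there is a non-zero polynomial in these variables, of degree at most $\nu$, that vanishes on $\mathcal K$. Fix one, and call it $G_{J,0}$.

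\emph{Step 1: Equations with independent gradients.} Given a non-constant $G_{J,t}$, let $G_{J,t+1}$ be its first non-zero partial derivative. If all partial derivatives are zero, then $G_{J,t}$ is a $p$th power, where $p$ is the characteristic, and we let $G_{J,t+1}$ be its $p$th root. This sequence reaches a non-zero constant in at most $\nu$ steps.

For $v\in\mathcal K$, let $t$ be the last index with $G_{J,t}(v)=0$. The next polynomial does not vanish at $v$, so it is not a root of $G_{J,t}$. It is therefore $\partial G_{J,t}/\partial x_j$ for some $j\in J$. We say that $v$ selects the pair $(G_{J,t},j)$ from $J$.

Run the following procedure at $v$. Start with all $\nu^2$ coordinates available. While at least $\nu$ are available, let $J$ be the first $\nu$ of them, record the pair $(G,j)$ that $v$ selects from $J$, and make $j$ unavailable. This records $\nu^2-\nu+1$ polynomials that vanish at $v$. Each has a non-zero derivative at $v$ in a variable that does not occur in any later one. Their gradients at $v$ are thus linearly independent. The run is determined by at most $\nu^3$ tests of whether a polynomial of degree at most $\nu$ vanishes at $v$.

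\emph{Step 2: The equations hold along the curves.} Let $\gamma$ be a value of some $\Gamma_s$ that has positive probability. All points $\gamma(y_n)$ lie in $\mathcal K$, and $N>2\nu$, so every $G_{J,0}(\gamma(y))$ is the zero polynomial. We can therefore run the procedure on $\gamma$ itself, where a test now asks whether $G(\gamma(y))$ is the zero polynomial. A tested polynomial that is not zero has at most $2\nu$ roots. Hence, for all but at most $2\nu^4$ indices $n$, the run at $\gamma(y_n)$ is identical to the run on $\gamma$. For such $n$, call $(\gamma,n)$ good. If $(\gamma,n)$ is good, the polynomials recorded at $\gamma(y_n)$ vanish identically on $\gamma$.

Choose $n$ uniformly, then $v$ according to $\mu_n$, and then, for each $s\le\nu^2$, a curve $\gamma_s$ from the distribution of $\Gamma_s$ given $\Gamma_s(y_n)=v$. Since $\mu_n$ does not depend on $s$, each $\gamma_s$ is distributed as $\Gamma_s$ and is independent of $n$. The probability that some $(\gamma_s,n)$ is not good is at most $2\nu^6/N<1$. Fix an outcome in which all are good.

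\emph{Step 3: Counting dimensions.} Let $\mathcal I$ be the ideal generated by the polynomials recorded at $v$, and let $\mathfrak m$ be the ideal of all polynomials that vanish at $v$. By Step 1, $\mathfrak m/(\mathcal I+\mathfrak m^2)$ has dimension $\nu-1$. The quotient of the polynomial ring by $\mathcal I+\mathfrak m^3$ is therefore spanned by the monomials of degree at most two in $\nu-1$ elements. Its dimension is at most $\binom{\nu+1}2<\nu^2$. Hence some non-zero linear form $\varphi$ in the $\nu^2$ coordinates belongs to $\mathcal I+\mathfrak m^3$.

The ideal $\mathcal I$ vanishes on $\gamma_s$, and $\gamma_s(y_n)=v$. So $\varphi(\gamma_s(y))$ is divisible by $(y-y_n)^3$. It has degree at most two, and must be zero. Setting $y=0$ gives $\varphi(e_s)=0$ for every $s\le\nu^2$, which contradicts $\varphi\ne0$.
\end{proof}

\section{Conclusions}

We studied how much storage the permutation reversing matrices of private FL with top $r$ sparsification require, for a given single-round leakage and with the protocols of \cite{VU} held fixed. At degree one, the tradeoff obtained by segmentation is optimal up to logarithmic factors, for fixed $r$, $N$ and $q$. At degree two, over the fields of Theorem~\ref{ach}, zero leakage is compatible with $P^{1+o(1)}$ storage at no additional communication cost. Compressing a column to $P^{o(1)}$ bits is possible exactly when the number of distinct evaluation points is $P^{o(1)}$, if the field and the points may be chosen. It remains open whether the conditions on the field can be removed, and whether the shorter three-server keys of \cite{BPP} can be extended to quadratic shares at many points.

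\end{document}
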